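# Keep or Discard: A Short Proof of the Stable Velocity Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable Velocity Matching (StableVM) trains a flow model on a weighted average of $n$ conditional velocities. Its main guarantee is an $O(1/n)$ bound on the variance of this target, originally derived through four lemmas and a large-sample approximation. We prove the bound in half a page. If each reference sample is kept with probability proportional to its weight, the kept samples are independent posterior draws, and completing a square compares their average with the StableVM target. The resulting inequality holds for every $n$ and needs no boundedness assumption. It also makes explicit a constant that the original derivation bounds by 1, namely the peak of the Gaussian kernel. When this peak is at most 1, we obtain the printed inequality in a stronger form. A counterexample shows that the constant cannot be omitted in general.

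## 1 Introduction

Conditional flow matching (CFM) (Lipman et al., 2022; Tong et al., 2023) learns a velocity field by regression on a noisy target computed from one data point. StableVM reduces the noise by averaging over a reference batch. It was proposed in *Fast to Train, Fast to Sample: Stable Velocity for Flow Matching*, which we cite as SV, and later revised as Yang et al. (2026). The main theorem of SV, its Theorem 3, bounds the variance of the averaged target by a multiple of $1/(n-1)$.

Two features make this target awkward to analyze: its denominator is random, and the reference samples are dependent given the noisy input. SV handles them with a latent index, the law of total covariance, the delta method, a Taylor expansion and Slutsky's theorem. These steps give a limit in distribution, from which the variance is read off informally.

In this work, we remove both difficulties by comparing the target with *rejection sampling*. Our contributions are as follows:

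- **A short finite-sample proof.** Theorem 1 gives both variance bounds of SV, its Theorems 2 and 3, at once. The proof uses only a completed square and the variance of an independent sum. It is contained entirely in Appendix A.1.

- **The exact scope of the bound.** The derivation in SV uses $p_t(x_t\mid x_0)\le 1$, which a density need not satisfy. Theorem 1 gives the printed constant whenever that step is valid, and a corrected constant at all other noise levels. Proposition 2 shows that a correction is necessary and determines when the integrability hypothesis of SV holds.

## 2 Preliminaries

**Stochastic Interpolants.** Let $q$ be a probability distribution on $\mathbb R^d$, and let $\alpha_t,\sigma_t$ be differentiable schedules. Fix a time $t$ with $\sigma_t>0$, as is needed for the densities and the target to be defined. We write $y$ for a clean point and $x$ for a noisy one. The conditional density and its peak are

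$$p_t(x\mid y)=\mathcal N(x\mid\alpha_t y,\sigma_t^2I),\qquad \kappa_t:=\max_x p_t(x\mid y)=(2\pi\sigma_t^2)^{-d/2}.$$

The marginal density is $p_t(x)=\int p_t(x\mid y)\,q(dy)$, and the posterior is $\pi_x(dy)=p_t(x\mid y)\,q(dy)/p_t(x)$. The conditional and marginal velocities are

$$v_t(x\mid y)=\frac{\sigma_t'}{\sigma_t}\,x+C_t\,y,\qquad v_t(x)=\mathbb E_{y\sim\pi_x}[v_t(x\mid y)],\qquad C_t:=\alpha_t'-\alpha_t\frac{\sigma_t'}{\sigma_t}.$$

**Variance of CFM.** Define

$$f_x(y):=v_t(x\mid y)-v_t(x),\qquad D(x):=\mathbb E_{\pi_x}\|f_x\|^2,\qquad \mathcal V_{\rm CFM}(t)=\int p_t(x)D(x)\,dx.$$

By construction, $\mathbb E_{\pi_x}f_x=0$. If $\alpha_t\ne0$, the posterior has Gaussian tails, so $D(x)$ is finite. If $\alpha_t=0$, then $D$ is the constant $\mathcal V_{\rm CFM}(t)$, which we take to be finite.

**Variance of StableVM.** Draw $Y_1,\dots,Y_n$ independently from $q$, and then draw $x_t$ from the mixture $\frac1n\sum_i p_t(\cdot\mid Y_i)$. The target and its variance are

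$$\widehat v_t(x)=\frac{\sum_i p_t(x\mid Y_i)\,v_t(x\mid Y_i)}{\sum_i p_t(x\mid Y_i)},\qquad \mathcal V_{\rm StableVM}(t)=\mathbb E\|\widehat v_t(x_t)-v_t(x_t)\|^2.$$

This mean squared error is also the average trace of the covariance given $x_t$, because the target is conditionally unbiased:

$$\mathbb E_{q^n}\Big[\tfrac1n\textstyle\sum_i p_t(x\mid Y_i)\,\big(\widehat v_t(x)-v_t(x)\big)\Big]=p_t(x)\,\mathbb E_{\pi_x}f_x=0.$$

**The Bound of SV.** Let $\varepsilon\in(0,1)$ and $M:=\int_{\{p_t\le\varepsilon\}}D(x)\,dx$. Assuming that $v_t$ is bounded and $M<\infty$, Theorem 3 of SV asserts that for large $n$,

$$\mathcal V_{\rm StableVM}(t)\lessapprox\frac1{n-1}\Big(\frac1\varepsilon\,\mathcal V_{\rm CFM}(t)+M\Big).\tag{1}$$

## 3 Variance Reduction through Rejection Sampling

We first state the variance bound and then examine its constant and its hypothesis. Section 3.1 does not depend on Section 3.2.

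### 3.1 The Variance Bound: One Inequality for Every Batch Size

Fix $x$ and keep each $Y_i$ with probability $p_t(x\mid Y_i)/\kappa_t$. This replaces the weights by zeros and ones, which by convexity can only increase the weighted squared error. The error of the kept samples can be computed exactly, since they are independent draws from $\pi_x$. The following theorem is the outcome, and its proof is in Appendix A.1.

**Theorem 1.** *For every $n\ge1$ and every $\varepsilon>0$,*

$$\mathcal V_{\rm StableVM}(t)\;\le\;\int\min\Big\{p_t(x),\frac{\kappa_t}{n}\Big\}D(x)\,dx\;\le\;\frac{\kappa_t}{n}\Big(\frac1\varepsilon\,\mathcal V_{\rm CFM}(t)+M\Big).$$

**Recovering the Bounds of SV.** The step $p_t(x\mid y)\le1$ in Appendix D.3 of SV amounts to $\kappa_t\le1$, that is, $\sigma_t\ge(2\pi)^{-1/2}\approx0.399$. Under this condition, Theorem 1 gives Eq. (1) with $\le$ in place of $\lessapprox$, for all $n\ge2$ and without boundedness of $v_t$. For smaller $\sigma_t$, it gives Eq. (1) with the extra factor $\kappa_t$, which does not depend on $n$, $q$ or $\varepsilon$.

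Bounding the minimum by $p_t(x)$ instead gives $\mathcal V_{\rm StableVM}(t)\le\mathcal V_{\rm CFM}(t)$, which is Theorem 2 of SV.

### 3.2 Scope of the Bound: The Constant and the Hypothesis

**The Large-Sample Limit.** To show that $\kappa_t$ is needed, we require a lower bound on the variance. The relevant constant, identified in SV, is

$$\Gamma:=\int\mathbb E_{y\sim\pi_x}\big[p_t(x\mid y)\,\|f_x(y)\|^2\big]\,dx\in[0,\infty].$$

**Proposition 1.** *We always have $\liminf_{n}n\,\mathcal V_{\rm StableVM}(t)\ge\Gamma$. If the variables $n\|\widehat v_t(x_t)-v_t(x_t)\|^2$ are uniformly integrable, then $n\,\mathcal V_{\rm StableVM}(t)\to\Gamma<\infty$.*

The second assertion corresponds to the expansion that replaces Eq. (1) in the revised paper (Yang et al., 2026, Theorem 3.3), and we do not claim it as new. A short proof of both assertions is in Appendix A.2.

**Limits of Eq. (1).** The next result is proved in Appendix A.3.

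**Proposition 2.** *Fix $\varepsilon\in(0,1)$.*

*(a) Suppose $\mathcal V_{\rm CFM}(t)>0$. Then $M<\infty$ if and only if $d=1$, $\alpha_t\neq0$ and $q$ has bounded support.*

*(b) Let $d=1$ and $\alpha_tC_t\ne0$, and choose $q$ so that $\alpha_tY_1$ is uniform on $[-L,L]$. Then*

$$\liminf_{L\to\infty}\ \liminf_{n\to\infty}\ \frac{n\,\mathcal V_{\rm StableVM}(t)}{\mathcal V_{\rm CFM}(t)/\varepsilon+M}\ \ge\ \frac{\kappa_t}{2\sqrt2}.$$

By part (b), Eq. (1) with its printed constant fails for large $L$ whenever $\sigma_t<1/(4\sqrt\pi)\approx0.141$, and it fails by an unbounded factor as $\sigma_t\to0$. These examples satisfy the hypotheses of SV. Indeed, $M<\infty$, and $v_t(x\mid\cdot)$ is bounded on the support of $q$, which is how SV uses boundedness. To have boundedness in $x$ as well, take a schedule with $\sigma_t'=0\ne\alpha_t'$ at the chosen time.

By part (a), the hypothesis $M<\infty$ has nontrivial instances only in dimension one. There, part (b) shows that the factor $\kappa_t$ is optimal up to $2\sqrt2$. We do not determine the best numerical constant. The first inequality of Theorem 1 remains informative in every dimension: its right side is at most $\mathcal V_{\rm CFM}(t)$ and tends to zero by dominated convergence.

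## 4 Related Works

**Multi-Sample Training Targets.** Xu et al. (2023) introduced self-normalized reference-batch targets for diffusion models and gave a large-sample variance bound of order $1/(n-1)$. Bertrand et al. (2025) showed that a closely related flow matching target is unbiased and has no more variance than the CFM target, and they connected it to Rao–Blackwellization. The form of Eq. (1), including the split at density level $\varepsilon$, is due to SV.

**Importance Resampling and Rejection Sampling.** Given $x_t=x$, the reference batch is distributed as the stationary candidate pool of iterated sampling importance resampling (Andrieu et al., 2018; Cardoso et al., 2022). The closest finite-sample argument we know is that of Andrieu et al. (2018, Section 4). For importance ratios bounded by $G$, they use Jensen's inequality to minorize this Markov kernel with constant $(n-1)/(2G+n-2)$. Bertholom et al. (2026) determine its exact uniform convergence rate.

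One can identify the conditional variance of StableVM with a lag-one autocovariance of this chain. The minorization then bounds it by $\frac{2G-1}{2G+n-2}D(x)$, where $G=\kappa_t/p_t(x)$. For large $n$, this loses a factor of up to two against our bound $\frac GnD(x)$, so it does not give the printed constant throughout $\kappa_t\le1$. Our argument also needs no Markov kernel.

Our ingredients are classical. Rejection sampling is due to von Neumann (1951). Averaging out its acceptance variables is the idea of Casella & Robert (1996), and Chen (2005) compares rejection with importance sampling. Our completed square is the usual proof that $(a,s)\mapsto\|a\|^2/s$ is convex. The contribution here is to notice that the StableVM variance has exactly this convex form, so that the comparison is valid for every $n$.

## 5 Conclusion

The $O(1/n)$ variance bound for StableVM follows from rounding its weights at random to zero or one. This replaces the asymptotic analysis with a single finite-sample inequality, removes the boundedness assumption, and supplies the dependence on the noise level that the printed statement omits.

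## A Proofs

### A.1 Proof of the Variance Bound (Theorem 1)

**Theorem 1.** *For every $n\ge1$ and every $\varepsilon>0$,*

$$\mathcal V_{\rm StableVM}(t)\le\int\min\Big\{p_t(x),\frac{\kappa_t}{n}\Big\}D(x)\,dx\le\frac{\kappa_t}{n}\Big(\frac1\varepsilon\,\mathcal V_{\rm CFM}(t)+M\Big).$$

*Proof.* For a point $x$ and independent $Y_1,\dots,Y_n\sim q$, put

$$w_i=\frac{p_t(x\mid Y_i)}{\kappa_t}\in(0,1],\qquad f_i=f_x(Y_i),\qquad S=\sum_i w_i,\qquad u=\frac1S\sum_i w_if_i.$$

Then $u=\widehat v_t(x)-v_t(x)$, and the density of $x_t$ at $x$ given the batch is $\kappa_tS/n$. By Tonelli's theorem,

$$\mathcal V_{\rm StableVM}(t)=\frac{\kappa_t}{n}\int\mathbb E\big[S\|u\|^2\big]\,dx.\tag{2}$$

Fix $x$. Given the batch, keep each index $i$ independently with probability $w_i$, and let $A$ be the set of kept indices. Completing the square gives

$$\sum_{i\in A}\big(2\langle u,f_i\rangle-\|u\|^2\big)\le\frac1{|A|}\Big\|\sum_{i\in A}f_i\Big\|^2,\tag{3}$$

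where both sides are zero if $A$ is empty.

Given the batch, the left side of Eq. (3) has mean $\sum_iw_i\big(2\langle u,f_i\rangle-\|u\|^2\big)=S\|u\|^2$.

For the right side, the pairs $(Y_i,\mathbf 1_{i\in A})$ are independent, and

$$\mathbb P(Y_i\in dy,\ i\in A)=\frac{p_t(x\mid y)}{\kappa_t}\,q(dy)=\frac{p_t(x)}{\kappa_t}\,\pi_x(dy).$$

Given $A$, the kept samples are therefore independent with law $\pi_x$. The corresponding $f_i$ are centered with second moment $D(x)$, so the right side of Eq. (3) has conditional mean $D(x)$ for every nonempty $A$. Taking expectations in Eq. (3) and using a union bound, we get

$$\mathbb E\big[S\|u\|^2\big]\le\mathbb P(A\neq\emptyset)\,D(x)\le\min\Big\{\frac{n\,p_t(x)}{\kappa_t},1\Big\}D(x).$$

Substitution into Eq. (2) proves the first inequality. The second follows by integrating $D\le p_tD/\varepsilon+\mathbf 1_{\{p_t\le\varepsilon\}}D$. $\square$

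### A.2 Proof of the Large-Sample Limit (Proposition 1)

*Proof.* Keep the notation of Appendix A.1, and let $\rho=\mathbb Ew_1=p_t(x)/\kappa_t$. Under $q^n$, the vectors $w_if_i$ are i.i.d. and centered, with second moment at most $\rho D(x)$. The central limit theorem and the law of large numbers give

$$\sqrt n\,u=\frac{n^{-1/2}\sum_iw_if_i}{S/n}\xrightarrow{d}Z_x,$$

where $Z_x$ is a centered Gaussian vector with

$$\mathbb E\|Z_x\|^2=\frac{\mathbb E[w_1^2\|f_1\|^2]}{\rho^2}=\frac{\mathbb E_{y\sim\pi_x}[p_t(x\mid y)\|f_x(y)\|^2]}{p_t(x)}.$$

Given $x_t=x$, the batch has density $S/(n\rho)$ with respect to $q^n$. This density tends to 1 in $L^1$, so the same limit holds conditionally on $x_t=x$.

For every $n$, the point $x_t$ has density $p_t$. Integrating bounded continuous test functions against $p_t$ shows that $n\|\widehat v_t(x_t)-v_t(x_t)\|^2$ converges in distribution to a variable with mean $\int p_t(x)\,\mathbb E\|Z_x\|^2dx=\Gamma$. Fatou's lemma gives the lower bound. Under uniform integrability, the limit is integrable and the means converge. $\square$

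### A.3 Proof of the Scope Statements (Proposition 2)

*Proof.* (a) Since $\mathcal V_{\rm CFM}(t)>0$, we have $C_t\ne0$, and $q$ is not a point mass. Each $\pi_x$ is equivalent to $q$, so $D>0$ everywhere. If $\alpha_t=0$, then $D$ is constant and $\{p_t\le\varepsilon\}$ has infinite volume, so $M=\infty$.

Suppose $\alpha_t\ne0$. Put $z=\alpha_ty$, $c=C_t/\alpha_t$ and $m(x)=\mathbb E_{\pi_x}z$, so that $f_x(y)=c\,(z-m(x))$. The conditional mean minimizes squared error, so comparison with the estimate $x_t$ of $z$ gives

$$\mathcal V_{\rm CFM}(t)\le c^2\sigma_t^2d.\tag{4}$$

Since $M\le\int D\le \mathcal V_{\rm CFM}(t)/\varepsilon+M$, we have $M<\infty$ exactly when $\int D<\infty$.

The posterior is the tilt by $e^{\langle x,z\rangle/\sigma_t^2}$ of the fixed measure $e^{-\|z\|^2/(2\sigma_t^2)}q(dy)$. Differentiation under the integral gives the classical identity $\nabla m=\operatorname{Cov}_{\pi_x}(z)/\sigma_t^2$ (Hatsell & Nolte, 1971). Hence $D=c^2\sigma_t^2\operatorname{div}m$.

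If $d=1$, the tilted mean $m(x)$ tends to the two endpoints, possibly infinite, of the support of $z$ as $x\to\pm\infty$. Thus

$$\int D(x)\,dx=c^2\sigma_t^2\,\operatorname{diam}(\operatorname{supp}z),\tag{5}$$

which is finite exactly when $q$ has bounded support.

If $d\ge2$, the divergence theorem gives

$$\int_{\|x\|\le R}\operatorname{div}m\,dx=R^{d-1}h(R),\qquad h(R):=\int_{\|\theta\|=1}\langle\theta,m(R\theta)\rangle\,d\theta.$$

The function $h$ is nondecreasing because $\nabla m$ is positive semidefinite, and $h(1)>0$ because $D>0$. Letting $R\to\infty$ gives $\int D=\infty$.

(b) By Eqs. (4) and (5),

$$\mathcal V_{\rm CFM}(t)/\varepsilon+M\le c^2\sigma_t^2\,(1/\varepsilon+2L).\tag{6}$$

Let $\varphi$ be the $\mathcal N(0,\sigma_t^2)$ density. Then $\Gamma=c^2\int g_L(x)\,dx$, where

$$g_L(x)=\mathbb E_{\pi_x}\big[\varphi(z-x)\,(z-m(x))^2\big].$$

Take $x=Ls$ with $|s|<1$. Under $\pi_x$, the variable $z-x$ has law $\mathcal N(0,\sigma_t^2)$ conditioned on $[-L(1+s),L(1-s)]$. These intervals increase to $\mathbb R$ as $L\to\infty$. By dominated convergence, $m(x)-x\to0$ and

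$$g_L(Ls)\to\int r^2\varphi(r)^2\,dr=\frac{\kappa_t\sigma_t^2}{2\sqrt2}.$$

Fatou's lemma on $s\in(-1,1)$ gives $\liminf_{L}\Gamma/(2L)\ge c^2\sigma_t^2\kappa_t/(2\sqrt2)$. Combining this with Eq. (6) and Proposition 1 proves the claim. $\square$
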